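# Sharp Thresholds for the Half-Trek Criterion and for Generic Identification in Random Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear structural causal model (SCM) is given by a mixed graph, and generic identification asks which of its coefficients are determined by the observed covariances. On random mixed graphs with cycles, Briefs and Bläser [2026] observed that the half-trek criterion identifies either all directed edges or none. We explain this observation and determine how much the criterion misses. If each edge is present with probability $p$ and $np\to\infty$, the criterion breaks down at $np=\ln n$. The true threshold is $np=n/3$: with high probability, all coefficients are rationally identifiable below it, and none is identifiable above it. The proof rests on a new graphical criterion that needs no exogenous or previously identified instrument. It gives a polynomial-time algorithm that, with high probability, finds exactly the identifiable edges whenever $np\to\infty$ and $p$ is bounded away from $1/3$.

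## 1 Introduction

A correlation between two variables can come from a causal effect in either direction or from a hidden common cause. Identification is the problem of separating these contributions with the help of a known causal structure [Pearl, 2009]. In a linear SCM, the variables satisfy $X_v=\sum_w\lambda_{w,v}X_w+\varepsilon_v$. Directed edges mark the coefficients $\lambda_{w,v}$ that may be nonzero, and bidirected edges mark the errors that may be correlated. Directed cycles model feedback.

### 1.1 Generic identification in random graphs

The half-trek criterion (HTC) of Foygel et al. [2012] is the standard sufficient condition for generic identifiability. Its authors also gave a necessary condition and used simulations to study the graphs that neither condition decides.

Briefs and Bläser [2026] check the HTC in time $\mathcal O(n^4)$. One of their benchmarks is the random mixed graph $\mathcal M(n,p)$, which contains each of the $n(n-1)$ directed and $\binom n2$ bidirected edges independently with probability $p$. On their densest instances, the HTC identified every directed edge of some graphs and no edge of the others. Such an experiment cannot tell whether the latter graphs are unidentifiable or merely beyond the reach of the criterion.

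### 1.2 Algorithms for generic identification

The known complete algorithms take at least exponential time [García-Puente et al., 2010, Dörfler et al., 2024]. For acyclic graphs, Hollering et al. [2026] find identifying formulas of bounded degree in quasi-polynomial time. For tree-shaped models, there is a complete polynomial-time algorithm [Gupta and Bläser, 2024] and a complete graphical criterion [arXiv:2612.49087].

Weihs et al. [2018] extend the HTC to an edgewise criterion. The stronger cutset criteria of Kumor et al. [2019, 2020] are formulated for acyclic graphs. In a strongly connected graph, the HTC and its edgewise version cannot take a first step, since every possible instrument is a descendant of the target. Améndola et al. [2020] show that graphs with at most one edge per pair of nodes are generically finite-to-one. This does not give uniqueness, as a directed cycle of length at least three is two-to-one [Drton et al., 2011]. To our knowledge, neither threshold studied here was known.

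### 1.3 Tangent spaces and degenerations

All generic parameter values with the same image determine the same tangent space of the model. This principle underlies stress certificates for global rigidity [Connelly, 2005, Gortler et al., 2010] and uniqueness tests for tensor decompositions [Chiantini et al., 2014]. For SCMs, it yields linear equations for the total effects of a node.

We analyze these equations by degenerating the tangent space to a coordinate subspace, in the spirit of Draisma [2008]. The degeneration takes place near $\Lambda=0$, $\Omega=I$, the point used by Améndola et al. [2020].

### 1.4 Our results

We write $d=np$. A *source* is a node without parents, and *whp* means with probability tending to 1 as $n\to\infty$.

**Theorem 1.** *Let $M\sim\mathcal M(n,p)$ and $d\to\infty$. Whp, the following holds. If $M$ has a source, then the HTC identifies every directed edge. Otherwise, neither the HTC nor the edgewise criterion identifies any edge.*

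The probability of having no source is $(1-(1-p)^{n-1})^n$. So for $d=\ln n+c$, the HTC succeeds with probability tending to $1-\exp(-e^{-c})$.

The number of parameters reaches the number of covariances only at $p=1/3$. Our main result says that identifiability persists up to this point.

**Theorem 2.** *Fix $\epsilon>0$. Let $M\sim\mathcal M(n,p)$ and $d\to\infty$.*

1. *If $p\le 1/3-\epsilon$, then whp every directed edge is rationally identifiable.*
2. *If $p\ge 1/3+\epsilon$, then whp no directed edge is generically identifiable.*

*In both cases, Algorithm 1 whp outputs exactly the generically identifiable edges. On every mixed graph, it runs in time $\mathcal O(n^4)$ and outputs only rationally identifiable edges.*

Thus the HTC stops at about $\frac32n\ln n$ edges, while identification remains possible, and can be certified efficiently, up to $(1-o(1))\binom n2$ edges. The underlying criterion (Theorem 3) holds for arbitrary mixed graphs.

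Unlike the HTC, our algorithm certifies that identifying formulas exist without constructing them. We also leave open the cases of bounded $d$ and of $p=1/3+o(1)$.

### 1.5 Organization of the paper

Section 2 fixes notation, and Section 3 proves the criterion. Section 4 presents the algorithm and treats $d\ge\ln^2n$. Section 5 treats sparse graphs and proves Theorem 1. Two counting arguments are deferred to Appendix A.

## 2 Preliminaries

Let $M=(V,D,B)$ be a mixed graph with $n$ nodes, directed edges $D$, bidirected edges $B$, and no loops. We write $\mathrm{pa}(v)$ and $\mathrm{sib}(v)$ for the parents and the siblings of $v$. The set $\mathrm{htr}(v)$ consists of $v$, its siblings, and all their descendants.

The matrix $\Lambda$ has an indeterminate $\lambda_{w,v}$ for each edge $w\to v$. The symmetric matrix $\Omega$ has indeterminates on the diagonal and on $B$. All other entries are zero. We set
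$$T=(I-\Lambda)^{-1},\qquad \Sigma=T^\top\Omega T,\qquad H=\Omega T=(I-\Lambda)^\top\Sigma ,$$
and denote the columns of $H$ by $h_w$.

Let $L=\mathbb Q(\Lambda,\Omega)$, and let $K\subseteq L$ be the field generated by the entries of $\Sigma$. An edge is *rationally identifiable* if its coefficient lies in $K$. It is then *generically identifiable*: for almost all real parameters, all parameters with the same $\Sigma$ agree in this coefficient. A node is *identified* if all its ingoing directed edges are rationally identifiable. In particular, sources are identified.

A *half-trek* from $y$ is a directed path, possibly of length zero, that starts at $y$ or at a sibling of $y$. Half-treks from distinct nodes have *no sided intersection* if these paths are node-disjoint.

**Lemma 1** (Half-trek step; Foygel et al., 2012)**.** *Let $Y\subseteq V\setminus(\{v\}\cup\mathrm{sib}(v))$ consist of $|\mathrm{pa}(v)|$ identified nodes. If there is a system of half-treks from $Y$ to $\mathrm{pa}(v)$ with no sided intersection, then $v$ is identified.*

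Indeed, the equations $H_{y,v}=\sum_wH_{y,w}\lambda_{w,v}$ for $y\in Y$ have coefficients in $K$, and $H_{Y,\mathrm{pa}(v)}$ is invertible [Briefs and Bläser, 2026, Lemma 1].

The HTC identifies every node that can be reached from the sources by half-trek steps. To identify a first edge into $v$ when no edge is identified yet, both the HTC and the edgewise criterion need a node outside $\mathrm{htr}(v)$.

We use Chernoff and Hoeffding bounds throughout. By passing to subsequences, we may treat different ranges of $d$ separately.

## 3 A graphical criterion without an identification order

A *gap* is a pair of distinct nodes that is not joined by any edge. Pairs with more than one edge hold *tokens*:

- If $w\to v\in D$ and $w\leftrightarrow v\in B$, there is a *bow token* that carries $w\to v$.
- If $w\to v$ and $v\to w$ are in $D$ and $w\leftrightarrow v\notin B$, there is one token that carries both directed edges.

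A pair with $j\ge1$ edges holds $j-1$ tokens. Hence the number of gaps minus the number of tokens is $\binom n2-|D|-|B|$.

Initially, all tokens are *waiting* and all gaps are *free*. *Firing* an edge $u\to w$ has the following effect. For every $v$ such that a waiting token carries $w\to v$ and $\{u,v\}$ is a free gap, the token is *placed* in this gap. The token then stops waiting, and the gap is no longer free. Here $u$ acts like an instrument for $w\to v$, although it need not be exogenous or identified.

A *schedule* is a sequence of firings. After a schedule, a node $w$ is *pinned* if every node $u\ne w$ forms a free gap with some node of $\mathrm{pa}(w)\cup\{w\}$.

**Theorem 3.** *Consider any schedule for a mixed graph.*

1. *If no token is left waiting, then every node whose parents are all pinned is identified.*
2. *If no gap is left free, then the Jacobian of $(\Lambda,\Omega)\mapsto\Sigma$ has generic rank $\binom{n+1}2$.*

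For the proof, write $x\odot y=xy^\top+yx^\top$, and let $e_v$ be the unit vectors. Let $\mathcal T$ be the $L$-span of the *generators*
$$e_v\odot e_v\quad(v\in V),\qquad e_w\odot e_v\quad(w\leftrightarrow v\in B),\qquad h_w\odot e_v\quad(w\to v\in D).$$
Since $\partial T/\partial\lambda_{w,v}=Te_we_v^\top T$, the partial derivatives of $\Sigma$ are, up to constant factors, the matrices $T^\top GT$ for the generators $G$. Define
$$S_w=\{y\in L^n\mid h_z\odot y\in\mathcal T\text{ for all }z\in\mathrm{pa}(w)\cup\{w\}\}.$$

**Lemma 2.** *We have $e_w\in S_w$. If $\dim S_w=1$ for every parent $w$ of $v$, then $v$ is identified.*

*Proof.* For $z\in\mathrm{pa}(w)$, the matrix $h_z\odot e_w$ is a generator. From $H(I-\Lambda)=\Omega$ we get $h_w=\sum_z\lambda_{z,w}h_z+\Omega e_w$, so $h_w\odot e_w\in\mathcal T$ as well.

The space $T^\top\mathcal TT$ consists of the matrices $\partial\Sigma$, where $\partial$ ranges over the derivations of $L$. In characteristic zero, every derivation $K\to L$ extends to $L$ and is an $L$-linear combination of derivations $K\to K$. Hence $T^\top\mathcal TT$ is spanned by matrices with entries in $K$. As $T^\top h_z=\Sigma e_z$, the space
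$$T^\top S_w=\{x\mid (\Sigma e_z)\odot x\in T^\top\mathcal TT\text{ for all }z\in\mathrm{pa}(w)\cup\{w\}\}$$
is the solution space of a linear system over $K$. If it has dimension one, then row $w$ of $T$ has a nonzero multiple $x^w\in K^n$.

The identity $T(I-\Lambda)=I$ now gives
$$\sum_{z\in\mathrm{pa}(v)}x^w_z\,\lambda_{z,v}=x^w_v\qquad\text{for all }w\in\mathrm{pa}(v).$$
Up to row scaling, the matrix of this system is $T_{\mathrm{pa}(v),\mathrm{pa}(v)}$. That matrix is invertible, because it specializes to the identity at $\Lambda=0$. So the solution lies in $K$. □

For each adjacent pair of nodes, choose one edge as its *base*, taking the bidirected edge if there is one. The generators of the remaining edges correspond to the tokens. Given a schedule, let $\mathcal T_0$ be the space of real symmetric matrices that vanish on all gaps left free.

**Lemma 3.** *Discard the generators of the tokens left waiting. There is a sequence of real parameter values along which $H\to I$, the remaining generators are linearly independent, and their span converges to $\mathcal T_0$.*

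*Proof.* Tokens that are never placed do not influence the schedule, so we ignore them. A second firing of an edge has no effect, so we assume that the fired edges are distinct. We set the coefficients of all other edges to zero.

Put $\Omega=I$ and replace $\Lambda$ by $t\Lambda$. Then $h_w=e_w+t\sum_u\lambda_{u,w}e_u+\mathcal O(t^2)$. As $t\to0$, the diagonal and base generators converge to a basis of the space $\mathcal A$ of symmetric matrices that vanish on all gaps. From the generator $h_w\odot e_v$ of a token, subtract the base generator of its pair and divide by $t$. The limit is
$$\sum_u\lambda_{u,w}\,e_u\odot e_v\qquad\text{or}\qquad\sum_u\lambda_{u,w}\,e_u\odot e_v-\sum_u\lambda_{u,v}\,e_u\odot e_w,$$
depending on whether the token carries one edge or two.

Let $C$ be the matrix of the gap coordinates of these limits, with one row per gap and one column per token. Whenever $C$ has independent columns, the generators are independent for small $t\neq0$, and their span tends to $\mathcal A\oplus\operatorname{col}C$. The variable $\lambda_{u,w}$ occurs in $C$ exactly where the token carries an edge $w\to v$ and the gap is $\{u,v\}$. So it occurs at most once in each row and each column.

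Let $C_j$ be the submatrix of the gaps that are free and the tokens that are waiting after $j$ firings. It involves only the variables of later firings. We claim that, along some sequence of values, $C_j$ has independent columns and $\operatorname{col}C_j$ converges to the coordinate space of the gaps filled later.

We use backward induction on $j$. After the last firing, there are no columns. For the step from $j$ to $j-1$, fix values for which $C_j$ has independent columns, and let the variable $x$ of firing $j$ tend to infinity. The columns of the tokens placed by this firing, divided by $x$, tend to the unit vectors of their gaps, up to sign. The other columns of $C_{j-1}$ do not contain $x$. So for large $x$, the columns of $C_{j-1}$ are independent, and their span tends to the direct sum of these unit vectors and $\operatorname{col}C_j$. A diagonal sequence proves the claim.

The case $j=0$ and one more diagonal sequence for $t\to0$ prove the lemma. □

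*Proof of Theorem 3.* If no gap is free, then $\mathcal T_0$ contains all symmetric matrices, and part 2 follows from Lemma 3.

For part 1, no generator is discarded. Let $w$ be pinned. Suppose that, at infinitely many points of the sequence from Lemma 3, there is a real unit vector $y$ with $y_w=0$ such that $h_z\odot y$ lies in the span of the generators for all $z\in\mathrm{pa}(w)\cup\{w\}$. A limit point $y$ satisfies $e_z\odot y\in\mathcal T_0$ for these $z$. Every $u\ne w$ forms a free gap with one of them, so $y_u=0$. Thus $y=0$, a contradiction.

Hence, at some real parameter value, the linear map
$$\bigl(y,(c_{z,G})\bigr)\longmapsto\Bigl(h_z\odot y-\sum_Gc_{z,G}\,G\Bigr)_{z\in\mathrm{pa}(w)\cup\{w\}}$$
is injective on the subspace $y_w=0$. A maximal minor of this restricted map is therefore a nonzero rational function, and the map is injective over $L$. So $\dim S_w=1$, and Lemma 2 applies. □

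Even the empty schedule gives a condition for graphs with feedback.

**Corollary 1.** *Suppose that every pair of nodes is joined by at most one edge, no three nodes are pairwise adjacent, and every node has at least two parents. Then all directed edges are rationally identifiable.*

*Proof.* There are no tokens. A node $u\neq w$ either forms a gap with $w$, or it is adjacent to $w$ and forms a gap with every other parent of $w$. So all nodes are pinned. □

Directed cycles show that two parents cannot be replaced by one.

## 4 An algorithm that reaches the threshold

Algorithm 1 tries three schedules. Random firing and group firing are defined below. A schedule is skipped if its requirements fail.

---

**Algorithm 1** Identification by firing

**Input:** A mixed graph $M$
**Output:** A set of rationally identifiable edges

1. Run each of the following schedules from the initial state:
   (a) all directed edges, in any order;
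   (b) random firing;
   (c) group firing, followed by random firing.
2. Mark all sources. For each schedule that places all tokens, mark every node whose parents are all pinned.
3. Starting from the marked nodes, mark further nodes by half-trek steps as long as possible.
4. Output the directed edges into marked nodes.

---

For line 3, we use the algorithm of Briefs and Bläser [2026, Theorems 2–4] with the marked nodes in its initial queue. It takes time $\mathcal O(n^4)$, never marks a node wrongly, and whp performs all possible steps.

A firing takes time $\mathcal O(n)$, and lines 1 and 2 take time $\mathcal O(n^3)$. By Theorem 3 and Lemma 1, the output is sound for all random choices.

### 4.1 Random firing

For the current state, we use three quantities:

- $\Delta$ is the largest in-degree or out-degree.
- $\tau$ is the largest number of waiting tokens on the pairs that contain one node.
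- $\delta$ is the minimum, over $v\ne w$, of the number of parents of $w$ that form a free gap with $v$.

Random firing requires
$$\delta\ge3\ln n\qquad\text{and}\qquad128\,\tau\Delta^2\le\delta^3.\tag{1}$$
If $\tau=0$, it does nothing. Otherwise, it gives each node $w$ one turn, consisting of $\lceil 8(\Delta/\delta)\ln n\rceil$ draws. Each draw picks a uniformly random $u\in\mathrm{pa}(w)$ and fires $u\to w$, unless $u$ is exhausted. A node $u$ is *exhausted* once the random firings of edges out of $u$ have placed at least $\delta/8$ tokens.

**Lemma 4.** *Under (1), with probability $1-\mathcal O(1/n)$, random firing places all tokens and leaves all nodes pinned.*

*Proof.* Since $\delta\le\Delta$, we have $\tau\le\delta/128$. A gap containing $v$ is filled either by firing an edge out of $v$, or by a token that carries an edge into $v$. So at most $(\delta/8+\tau)+\tau\le\delta/4$ gaps at $v$ get filled. At all times, at least $3\delta/4$ parents of each $w\ne v$ therefore form a free gap with $v$. In particular, all nodes stay pinned.

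Assume $\tau>0$. For the analysis, stop the process as soon as some node has more than $\delta/4$ exhausted parents. Until then, each waiting token that carries an edge out of $w$ is placed by at least $\delta/2$ of the possible outcomes of a draw for $w$. So it survives the whole turn with probability at most $n^{-4}$. There are at most $n^2$ tokens.

It remains to bound the probability of stopping. Fix a node $x$. Let $Z_w\le\tau$ count the tokens placed in the turn of $w$ by draws $u\in\mathrm{pa}(x)$. At each draw, at most $|\mathrm{pa}(w)\cap\mathrm{pa}(x)|$ of the at least $\delta/2$ outcomes that place a given token are of this kind. Hence
$$\mathbb E[Z_w\mid\text{earlier turns}]\le2\tau\,|\mathrm{pa}(w)\cap\mathrm{pa}(x)|/\delta.$$
These bounds sum to at most $\tau\mu$, where $\mu=2\Delta^2/\delta\ge6\ln n$.

By the Chernoff bound for adapted variables, $\sum_wZ_w\le2\tau\mu$, except with probability $e^{-\mu/3}\le n^{-2}$. In that case, $x$ has at most $16\tau\mu/\delta\le\delta/4$ exhausted parents, by (1). A union bound over $x$ completes the proof. □

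Now let $d\ge\ln^2n$ and $p\le10^{-6}$. A pair holds a token with probability at most $3p^2$. A third node is a parent of $w$ and forms a gap with $v$ with probability $p(1-p)^3$. So whp, in the initial state,
$$\Delta\le2d,\qquad\delta\ge d/2,\qquad\tau\le36pd+6\ln n.$$
These bounds imply (1), and schedule (b) identifies all nodes.

### 4.2 Group firing

Near $p=1/3$, almost every gap must receive a token. We achieve this by linear probing inside small complete subgraphs.

Split $V$, independently of the edges, into $\lfloor\sqrt n\rfloor$ *cells* of almost equal size, and let $g=\lfloor\ln\ln n\rfloor$. We partition each cell into *groups* of size $g$ or $g+1$, each containing all directed edges between its nodes.

To do so, split the cell into $g$ equal parts and a remainder of size less than $g$. Start one group at each node of the first part. Add each further part, and finally the remainder, by a bipartite matching between its nodes and the groups they can join.

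For $p\ge10^{-6}$, these bipartite graphs have independent edges of probability at least $p^{2g}=n^{-o(1)}$, and there are $n^{1/2-o(1)}$ groups per cell. By Hall's theorem and a union bound, all matchings exist, except with probability $e^{-n^{\Omega(1)}}$. The construction inspects only pairs inside cells, and we condition on these pairs from now on.

The groups take turns in a fixed order. Number each group $I$ cyclically. Its turn consists of the rounds $i=1,\dots,|I|-1$, and round $i$ fires $(w+i)\to w$ for all $w\in I$.

For $v\notin I$, call the pairs $\{u,v\}$ with $u\in I$ a *line*. At the start of the turn of $I$, give position $u$ the value

- $+1$ if $\{u,v\}$ is a free gap,
- $-1$ if a waiting token carries $u\to v$, and
- $0$ otherwise.

The turn acts on each line separately. The order within a round is irrelevant, so the action commutes with rotations of $I$.

**Lemma 5.** *The turn fills all free gaps of a line or places all tokens counted by its values $-1$. A free gap at position $u$ stays free if, for all $i<|I|$, the values at $u-1,\dots,u-i$ have a nonnegative sum.*

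*Proof.* The first claim holds because all edges in $I$ are fired.

Suppose that the token from $u-i$ fills position $u$. Every initially free gap strictly between them was already filled when this token tried it. It was thus filled by a token that moved a shorter distance, which also started strictly between them. So the values at $u-1,\dots,u-i$ have a negative sum. □

Suppose that the values are independent, with $\Pr(+1)=\alpha>\beta=\Pr(-1)$. By the gambler's ruin formula,
$$\Pr(\text{position }u\text{ stays free}\mid\text{it is initially free})\ge1-\beta/\alpha.\tag{2}$$
This remains true if we condition on another position having value 0, since that only removes a step of the walk.

The next lemma allows a separate probability $q$ for bidirected edges.

**Lemma 6.** *Let $p\ge10^{-6}$ and $2p+q\le1-\epsilon$. Whp, after group firing, $\tau=o(n)$ and $\delta=\Theta(n)$.*

*Proof.* Let $I$ and $J$ be groups in different cells, with $I$ earlier. The *block* of pairs between them is affected only by these two turns, and different blocks are independent. A pair in the block

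- is a gap with probability $a=(1-p)^2(1-q)$,
- holds a token carrying its edge from $I$ to $J$ with probability $b_1=pq+p^2(1-q)$, and
- holds a bow token carrying its edge from $J$ to $I$ with probability $b_2=pq$.

This accounts for all tokens, and
$$a-b_1-b_2=1-2p-q.\tag{3}$$

The first turn acts on the independent lines $I\times\{v\}$ for $v\in J$. By (2), each pair is afterwards a free gap with probability at least $a-b_1$. By Lemma 5 and Hoeffding's inequality, a line retains a token carrying an edge from $I$ to $J$ with probability at most $e^{-\epsilon^2g/2}=o(1)$.

The second turn acts on the lines $\{u\}\times J$. The values in such a line are independent and identically distributed, because they come from different lines of the first turn. Their probabilities satisfy $\alpha\ge a-b_1$ and $\beta\le b_2+o(1)$. By (3), $\alpha-\beta\ge\epsilon/2$. So in the end, each pair of the block holds a waiting token with probability $o(1)$, and it is a free gap with probability at least $\epsilon/2$.

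Next, let $v\ne w$, and let $z$ lie outside their cells. With probability $p(1-p)(1-q)\ge p\epsilon$, the only edge between $z$ and $w$ is $z\to w$. Conditioned on this event, $\{z,v\}$ ends as a free gap with probability at least $\epsilon^2/2$:

- If $v$ and $w$ are in different groups, this follows from the independence of blocks.
- If they share a group, the condition fixes a value 0 in the line of $z$ through that group. It does not affect the other values in the line of $v$ through the group of $z$. Applying (2) in both turns gives the lower bound $(a-b_1)(1-\beta/\alpha)\ge\epsilon^2/2$.

Up to $\mathcal O(\sqrt n)$ pairs inside cells, each count in the definitions of $\tau$ and $\delta$ is a sum of independent terms of size $\mathcal O(g)$, one for each other group. By Hoeffding's inequality, all these sums are within $n^{2/3}$ of their means, except with probability $e^{-n^{\Omega(1)}}$. □

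Lemma 6 implies (1). So for $10^{-6}\le p\le1/3-\epsilon$, schedule (c) whp identifies all nodes. This proves part 1 of Theorem 2 for $d\ge\ln^2n$.

**Remark 1.** The same proof gives rational identifiability whp for all constants $p>0$ and $q\ge0$ with $2p+q<1$. For $2p+q>1$, there are whp more parameters than covariances.

### 4.3 Above the threshold

**Lemma 7.** *Let $p=q=1/3+\epsilon$ with fixed $0<\epsilon\le0.01$. Except with probability $e^{-n^{\Omega(1)}}$, some schedule fills all gaps.*

*Proof.* Let $A$ be a union of cells with $\epsilon n/4+\mathcal O(\sqrt n)$ nodes. Use group firing, with two changes: in these cells, replace $g$ by the constant $\lceil\epsilon^{-2}\rceil$, and let their groups go first. All counts below are concentrated as in the proof of Lemma 6.

Consider a block whose later group $J$ lies outside $A$. In the range under consideration, $a>b_1$. By Lemma 5, the first turn leaves $\max(S,0)$ free gaps in a line whose values sum to $S$. The expectation of this number is at most $(a-b_1)|I|+\sqrt{|I|}$. Rotation invariance and (3) give
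$$\alpha\le a-b_1+\epsilon=b_2-2\epsilon,\qquad\beta\ge b_2$$
for the second turn. So each of its lines retains a free gap with probability $o(1)$. After group firing, every node outside $A$ therefore lies in $o(n)$ free gaps, and every node in $A$ lies in at most $\epsilon n/4+o(n)$.

Let $N(u,v)$ count the waiting bow tokens that carry an edge $w\to v$ with $u\to w\in D$. We claim that each gap can be written as $\{u,v\}$ such that $N(u,v)$ exceeds the number of free gaps at $v$.

*Case 1: One endpoint $v$ lies outside $A$.* Let $I\subseteq A$ be a group outside the cell of $u$. With probability $p^{3|I|}$, which is bounded below by a constant, every $w\in I$ has the edges $u\to w$, $w\to v$, and $w\leftrightarrow v$. The line $I\times\{v\}$ then contains no gap, and these tokens are still waiting. So $N(u,v)=\Theta(n)$.

*Case 2: Both endpoints lie in $A$.* As they are not adjacent, they belong to different groups. For each group $J$ outside $A$, at least $(b_2-\alpha)|J|\ge2\epsilon|J|$ bow tokens into $v$ remain in expectation. The edges from $u$ to $J$ lie in an independent block. Hence $N(u,v)\ge2\epsilon p(1-\epsilon/4)n-o(n)\ge\epsilon n/2$.

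Finally, fire all directed edges. A bow token into $v$ can only fill a gap at $v$. So one of the tokens counted by $N(u,v)$, say on $w\to v$, is never placed. The gap $\{u,v\}$ was therefore already filled when $u\to w$ fired. □

*Proof of part 2 of Theorem 2.* Call a graph *full* if its Jacobian has generic rank $\binom{n+1}2$. Adding edges preserves fullness.

First take $p$ as in Lemma 7. For a fixed possible directed edge $e$, the graph $M-e$ is distributed as $M$ conditioned on the absence of $e$. This condition has probability at least $1/2$. By Lemma 7, Theorem 3, and a union bound, whp $M-e$ is full for every $e$. By monotonicity, the same holds for all larger $p$.

Thus, at generic real parameters of $M$, the Jacobian column of $e$ lies in the span of the other columns. By the constant rank theorem, the fiber through such a point is locally a manifold whose tangent space is the kernel of the Jacobian. The coefficient of $e$ is not constant on this manifold, so $e$ is not generically identifiable. Since Algorithm 1 is sound, it outputs no edge. □

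## 5 Sparse graphs and the half-trek criterion

For a node $v$ and a set $C\subseteq V\setminus\{v\}$, let $W(v,C)$ be the set of nodes that have a directed path to $\mathrm{pa}(v)$ avoiding $C\cup\{v\}$. Paths of length zero are allowed. Let $Z(v,C)=V\setminus W(v,C)$. Both sets depend only on $D$. The next two lemmas are proved in Appendix A.

**Lemma 8.** *Let $d\to\infty$ and $d\le\ln^2n$. Whp, whenever $|C|<|\mathrm{pa}(v)|$, either $W(v,C)$ contains a source outside $\mathrm{sib}(v)$, or $|Z(v,C)|\le n/d$.*

**Lemma 9.** *Let $d\ge0.9\ln n$. Whp, $|\mathrm{htr}(v)|>n/2$ for all $v$, and every node that is not a source has more than $n/2$ ancestors, counting itself.*

**Lemma 10.** *Assume the conclusion of Lemma 8. Consider a set of marked nodes that contains all sources and is closed under half-trek steps. If $v$ is unmarked, then there is a set $C$ with $|C|<|\mathrm{pa}(v)|$ and $|Z(v,C)|\le n/d$ such that*
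$$\{y\}\cup\mathrm{sib}(y)\subseteq Z(v,C)\qquad\text{for all marked }y\notin C\cup\{v\}\cup\mathrm{sib}(v).\tag{4}$$

*Proof.* Delete $v$ from the directed part. For each marked $y\notin\mathrm{sib}(v)$, add a node $y'$ with edges to $y$ and to its siblings. Since no half-trek step applies to $v$, Menger's theorem gives a separator of size less than $|\mathrm{pa}(v)|$ between the new nodes and $\mathrm{pa}(v)$. Replacing each $y'$ in it by $y$ gives a set $C$ that satisfies (4). By (4), the first alternative of Lemma 8 cannot hold. □

### 5.1 The threshold of the half-trek criterion

*Proof of Theorem 1.* If $d\le0.9\ln n$, then whp there is a source. Suppose that $d\ge0.9\ln n$ and there is no source. By Lemma 9, $\mathrm{htr}(v)$ contains an ancestor of every node. So $\mathrm{htr}(v)=V$ for all $v$, and neither criterion identifies an edge.

If $d-\ln n\to\infty$, then whp there is no source. It remains to treat graphs with a source for $d\le\ln n+\mathcal O(1)$. Whp, all in-degrees are at most $10\ln n$. Mark the nodes reached from the sources by half-trek steps.

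Expose $D$, and choose a set $R$ of $o(n)$ nodes that depends only on $D$. Fix $v$ and $C$ with $|Z(v,C)|\le n/d$. If all of $R$ is marked and (4) holds, then each $y\in R\setminus(C\cup\{v\})$ is a sibling of $v$ or has no sibling outside $Z(v,C)\cup R$. These events are independent, and each has probability at most $p+e^{-d/2}$. So by Lemma 10, except with probability
$$o(1)+n^{j+1}\bigl(p+e^{-d/2}\bigr)^{|R|-j},\tag{5}$$
if all of $R$ is marked, then so is every node of in-degree at most $j$.

For $d\le0.9\ln n$, there are whp at least $\lceil\ln^3n\rceil$ sources. Let $R$ consist of that many, and take $j=\lfloor10\ln n\rfloor$. Then (5) tends to 0, and all nodes are marked.

For $0.9\ln n\le d\le\ln n+\mathcal O(1)$, we proceed in three steps. For fixed $i\ge1$, the number of nodes of in-degree $i$ is binomial, with mean at least a constant times $\ln^in$. So whp we can choose a set $R_1$ of 20 nodes of in-degree 1 and a set $R_2$ of $\lceil\ln^2n\rceil$ nodes of in-degree 3. Choose a source $y$. Whp, it has no sibling in $R_1$.

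1. Suppose that some $v\in R_1$ is unmarked. Lemma 10 applies with $C=\emptyset$. A path can enter $v$ only from $\mathrm{pa}(v)$, so (4) gives $\mathrm{htr}(y)\subseteq Z(v,\emptyset)$. This contradicts Lemma 9. Hence $R_1$ is marked.
2. We have $p+e^{-d/2}\le2n^{-0.45}$. By (5) with $R=R_1$ and $j=3$, whp $R_2$ is marked.
3. By (5) with $R=R_2$ and $j=\lfloor10\ln n\rfloor$, whp all nodes are marked. □

### 5.2 Identification without sources

*Proof of part 1 of Theorem 2.* Section 4 covers $d\ge\ln^2n$, and the previous proof covers $d\le0.9\ln n$. In between, whp all degrees are at most $\ln^3n$, and Markov's inequality gives the following properties.

- No set of at most four nodes spans more edges than it has nodes. The expected number of such sets is $\mathcal O(d^5/n)$.
- Both ends of every pair that holds a token have a parent outside the pair. The expected number of exceptions is $\mathcal O(d^2e^{-d})$.
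- There are at most $n^{1/5}$ tokens, triangles, and nodes with fewer than two parents.

Let a token carry $w\to v$, and let $u\ne v$ be a parent of $w$. By the first property, $\{u,v\}$ is a gap, and no other token lies on a pair containing $u$ or $v$. So no other token can fill this gap. Hence schedule (a) places all tokens.

As in Corollary 1, a node is pinned if it has two parents, lies in no triangle, and neither it nor any of its parents lies in a filled gap. So all but $o(n)$ nodes have only pinned parents and are marked in line 2.

If a node $v$ remained unmarked after line 3, Lemma 10 would confine all marked nodes to $Z(v,C)\cup\mathrm{sib}(v)$. This set has size $o(n)$, a contradiction. □

### 5.3 Comparison to the benchmarks

Briefs and Bläser [2026] use $p=2k/(3(n-1))$ for $k\le10$ and $n\le1000$. They report a separate curve of unsuccessful instances for $k=8,9,10$. For $n=1000$, the probability of having no source is about $0.008$, $0.09$, and $0.29$ for these values, and about $10^{-4}$ for $k=7$. Their experiment thus ends at the threshold of Theorem 1. By Theorem 2, asymptotically almost all graphs on which the HTC fails there are rationally identifiable.

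## References

C. Améndola, P. Dettling, M. Drton, F. Onori, and J. Wu. Structure learning for cyclic linear causal models. In *UAI*, 2020.

arXiv:2612.49087. Generic identification in tree-shaped structural causal models: A complete graphical criterion. Preprint.

Y. Briefs and M. Bläser. A faster algorithm for the half-trek criterion in structural causal models. In *NeurIPS*, 2026.

L. Chiantini, G. Ottaviani, and N. Vannieuwenhoven. An algorithm for generic and low-rank specific identifiability of complex tensors. *SIAM J. Matrix Anal. Appl.*, 35(4), 2014.

R. Connelly. Generic global rigidity. *Discrete Comput. Geom.*, 33(4), 2005.

J. Dörfler, B. van der Zander, M. Bläser, and M. Liśkiewicz. On the complexity of identification in linear structural causal models. In *NeurIPS*, 2024.

J. Draisma. A tropical approach to secant dimensions. *J. Pure Appl. Algebra*, 212(2), 2008.

M. Drton, R. Foygel, and S. Sullivant. Global identifiability of linear structural equation models. *Ann. Statist.*, 39(2), 2011.

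R. Foygel, J. Draisma, and M. Drton. Half-trek criterion for generic identifiability of linear structural equation models. *Ann. Statist.*, 40(3), 2012.

L. D. García-Puente, S. Spielvogel, and S. Sullivant. Identifying causal effects with computer algebra. In *UAI*, 2010.

S. J. Gortler, A. D. Healy, and D. P. Thurston. Characterizing generic global rigidity. *Amer. J. Math.*, 132(4), 2010.

A. Gupta and M. Bläser. Identification for tree-shaped structural causal models in polynomial time. In *AAAI*, 2024.

B. Hollering, P. Misra, and N. Sturma. Efficient symbolic computations for identifying causal effects. arXiv:2604.20516, 2026.

D. Kumor, B. Chen, and E. Bareinboim. Efficient identification in linear structural causal models with instrumental cutsets. In *NeurIPS*, 2019.

D. Kumor, C. Cinelli, and E. Bareinboim. Efficient identification in linear structural causal models with auxiliary cutsets. In *ICML*, 2020.

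J. Pearl. *Causality*. Cambridge University Press, 2009.

L. Weihs, B. Robinson, E. Dufresne, J. Kenkel, K. Kubjas, R. McGee II, N. Nguyen, E. Robeva, and M. Drton. Determinantal generalizations of instrumental variables. *J. Causal Inference*, 6(1), 2018.

## A Omitted proofs

*Proof of Lemma 8.* Whp, all in-degrees are at most $\ln^3n$. Suppose that $v$ and $C$ violate the lemma. Put $W=W(v,C)$ and $k=|W|$, so that $k<n-n/d$. All parents of nodes in $W$ lie in $W\cup C\cup\{v\}$. With $C'=C\setminus\mathrm{pa}(v)$, we have
$$k\ge r:=|W\cap\mathrm{pa}(v)|=|\mathrm{pa}(v)\setminus C|>|C'|.$$

*Case 1: $k\le n/d$.* For each $x\in W$, select one directed edge into $x$. If $x$ is a source, select the edge $x\leftrightarrow v$ instead, which exists by assumption. Let $U$ consist of $W$, $v$, and the tails of the selected directed edges. Then $|U|\le2k+1$.

Let $s=|U\cap C\cap\mathrm{pa}(v)|$. We have $|U|\le k+1+|C'|+s\le k+r+s$. The set $U$ spans the $k$ selected edges and $r+s$ further edges into $v$. So it spans at least $|U|$ edges. The expected number of sets of size $u$ that span at least $u$ edges is at most
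$$\binom nu\binom{3\binom u2}{u}p^u\le(12d)^u.$$
Given $U$, there are at most $4^u$ choices for $W$ and $v$.

Every node outside $U$ that has a child in $W$ and is not a parent of $v$ belongs to $C'$. So there are fewer than $k$ such nodes. For fixed $U$, $W$, and $v$, their number is binomial with mean at least $kd/4$, and it is independent of the edges inside $U$. It is less than $k$ with probability at most $e^{-kd/32}$. The probability of this case is therefore at most
$$\sum_{k\ge1}\ \sum_{u\le2k+1}(48d)^u\,e^{-kd/32}=o(1).$$

*Case 2: $k>n/d$.* Let $j=\min(k,n-k)>n/d$. There are at most $(ed)^j$ choices for $W$, and at most $n^{1+\ln^3n}\le2^j$ choices for $C\cup\{v\}$. At least $(n-k)/2$ nodes lie outside these sets, and none of them has a child in $W$. This has probability at most $e^{-pk(n-k)/2}\le e^{-jd/4}$. Summing $(2ed\,e^{-d/4})^j$ over $k$ gives $o(1)$. □

*Proof of Lemma 9.* Call a set *closed* if it is connected, using edges of any type, and if it has no ingoing directed edge or no outgoing directed edge. By counting spanning trees, the expected number of closed sets of size $k$ is at most
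$$2\binom nkk^{k-2}(3p)^{k-1}e^{-pk(n-k)}\le n\bigl(3ed\,e^{-d(1-k/n)}\bigr)^k.$$
For $k=2$, this is at most $n^{-0.8+o(1)}$. For $3\le k\le n/2$, it is at most $n\,(n^{-0.45+o(1)})^k$. So whp, every closed set with at least two nodes has more than $n/2$ nodes.

The expected number of nodes with neither a child nor a sibling is $n(1-p)^{2(n-1)}=o(1)$. Hence whp each set $\mathrm{htr}(v)$ is closed and has at least two nodes. The same holds for the set of ancestors of any node that is not a source. □
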